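# The limit of time-discrete mixed-integer optimal control problems for semilinear gas flow in networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider optimal control of gas networks with on/off valves and compressors, governed by the semilinear isothermal Euler equations, and the mixed-integer problems obtained from the semi-implicit Euler scheme with step $h$. The friction term is cut off outside an operating range, the controls are bounded, the initial data are Lipschitz, the running costs are Lipschitz in the state, and there are no state constraints. On every finite network, we prove that the discrete optimal values converge as $h\to0$, and we identify the limit. It is the value of a problem without integer variables, in which valves act as throttles and the numerical viscosity survives in an additional periodic variable. This value can be strictly smaller than that of the original problem, even for quadratic tracking. If the controls change only at multiples of $\tau$, the worst-case integrality gap is $O(\min\{1,\tau/\sqrt h\})$ and the worst-case discretization error is $O(\min\{1,\sqrt h/\tau\})$. For small $\tau$, both orders are exact as soon as one valve is not idle at the initial time.

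**Keywords:** mixed-integer optimal control, gas networks, semilinear PDE, time discretization, integrality gap, two-scale limit

## 1. Introduction

We study the optimal operation of a gas network in which the flow obeys a semilinear hyperbolic system, while valves and compressors are switched on and off at the nodes. Such problems are surveyed in Hante et al. (2017). Leugering et al. (2017) propose to make them tractable in three steps: a semi-implicit Euler discretization, instantaneous control, and a domain decomposition into small mixed-integer programs. Their convergence analysis concerns the last step, with the switching held fixed. They observe that, if the switching is left free, the optimal decisions might change infinitely often during the iteration.

Two questions underlie this approach. Which problem do the time-discrete programs approximate as the step $h$ tends to zero? And how much do their integer variables matter? We answer both for the discrete problem on the whole time horizon. We assume bounded controls, Lipschitz initial data, running costs that are Lipschitz in the state, and a friction term that is cut off outside an operating range. As in the analysis of Leugering et al. (2017), there are no state constraints.

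The main result, Theorem 3, states that the optimal values of the discrete mixed-integer problems converge to the value $V^{\rm visc}$ of an explicit problem without integer variables. It satisfies
$$V^{\rm visc}\le V^{\rm rel}\le V,$$
where $V$ is the value of the original problem and $V^{\rm rel}$ is the value when devices may take intermediate settings. Each inequality is strict for some cost if one valve initially carries flow or holds a pressure difference. In particular, the discretization does not in general converge to the problem from which it was derived.

Theorem 2 quantifies the effect for controls that change at multiples of $\tau\ge h$. The integrality gap of the discrete problem is $O(\tau/\sqrt h)$, and a rounding carried out separately at each node attains this bound. The discretization error is $O(\sqrt h/\tau)$. Under the same condition on a valve, and for small $\tau$, both bounds are exact in the worst case until they reach order one. Hence, no refinement of $h$ and $\tau$ makes both quantities tend to zero.

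The reason is as follows. An ideal valve transmits or reflects a wave, and a pipe carries the resulting jumps without smoothing them. Fast switching therefore does not imitate a half-open valve. The Euler scheme, however, replaces the travel time through a pipe by a random delay with standard deviation of order $\sqrt h$, and so averages all faster switching.

Relaxation and rounding are known to be asymptotically exact when the integer control acts in a source term. See Sager et al. (2012) for ordinary differential equations, Hante and Sager (2013) and Manns and Kirches (2020) for evolution equations, and Hante (2017) for semilinear hyperbolic systems. These results do not cover switched transmission conditions; Hante (2017) suggests modeling valves by distributed controls instead. Closest to our rounding estimate are Göttlich et al. (2017, 2019). They base heuristics for traffic lights and switched transmission lines on a discrete approximation lemma and examine its applicability to discretized hyperbolic equations. Hante and Schmidt (2019) give sufficient conditions for the convergence of discretized mixed-integer problems with ordinary differential equations. To our knowledge, neither the limit of the optimal values nor sharp bounds have been obtained for switched transmission conditions.

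Several tools are classical. The Poisson representation in Section 4 is a standard exponential formula for semigroups (Chung, 1962). For the treatment of switched transport networks by characteristics, see Hante et al. (2009). The averaging of oscillating waves that travel in opposite directions goes back to McLaughlin et al. (1985); see also Joly et al. (1993). That high frequencies can keep discretization and control from commuting is well known for the wave equation (Zuazua, 2005).

## 2. Modeling of pipes and networks

### 2.1. Gas flow in a pipe

We measure length by the travel time of sound. Pressure and flow in a pipe $(0,\ell)$ then satisfy
$$\partial_tp+Z\partial_xq=0,\qquad \partial_tq+Z^{-1}\partial_xp=-\gamma\,\frac{q|q|}{p},$$
with impedance $Z>0$ and friction coefficient $\gamma\ge0$. On the right-hand side, we replace $p$ by $\max\{p,\underline p\}$ and $q$ by its projection $[q]$ onto $[-\bar q,\bar q]$, for fixed $\underline p,\bar q>0$. Remark 1 gives conditions under which this cut-off is never active.

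Each pipe defines two directed edges $e$ and $\bar e$. On $e$, we measure $x$ from the tail, write $q_e$ for the flow in the direction of $e$, and set
$$w_e=p+Z_eq_e,\qquad w_e^*(x,t)=w_{\bar e}(\ell_e-x,t)=p-Z_eq_e,\qquad \mathbf w_e=(w_e,w_e^*).$$
The equations become $\partial_tw_e+\partial_xw_e=F_e(\mathbf w_e,\mathbf w_e)$, where
$$F_e(\mathbf w,\mathbf u)=-Z_e\gamma_e\frac{[q]\,|[q]|}{\max\{p,\underline p\}},\qquad q=\frac{w-w^*}{2Z_e},\quad p=\frac{u+u^*}{2}.$$
We abbreviate $F_e(\mathbf w,\mathbf w)$ by $F_e(\mathbf w)$ or $F_e(w,w^*)$. The proofs use only that $F_e$ is bounded and Lipschitz.

### 2.2. Node conditions

The network is an arbitrary finite graph with shortest pipe length $\ell_{\min}$. For an edge $e$ leaving a node, let $g_e(t)=w_e(0,t)$ be the outgoing wave and $a_e(t)=w_{\bar e}(\ell_e,t)$ the incoming wave. Then $g_e=a_e+2Z_eq_e=2p_e-a_e$.

At a boundary node, $p_e$ or $q_e$ is a control in a compact interval. At a junction, continuity of the pressure and Kirchhoff's law give $p=\sum_e a_eZ_e^{-1}/\sum_eZ_e^{-1}$.

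A valve or compressor joins two pipes $1,2$ and carries the flow $q=q_2=-q_1$, so that $p_1=a_1-Z_1q$ and $p_2=a_2+Z_2q$. A compressor imposes $p_2=up_1$, that is, $q=(ua_1-a_2)/(uZ_1+Z_2)$. Here, $u=1$ if it is off, and $u$ lies in a compact subset of $[1,\infty)$ if it is on. A valve imposes $p_1=p_2$ if it is open ($s=1$) and $q=0$ if it is closed ($s=0$). Both cases read
$$q=s\,\frac{a_1-a_2}{Z_1+Z_2}.\tag{1}$$

Thus, all node conditions have the form $g=Sa+b$. Each setting of a node $j$ also has a cost rate $\beta_j$, for instance a quadratic function of $u$ and $s$. We identify the setting with the triple $(S_j,b_j,\beta_j)$ and assume that the admissible triples form a compact set $K_j$. We put $K=\prod_jK_j$. A *control* is a measurable function $\kappa=(S,b,\beta)$ with values in $K$. A *relaxed control* takes values in $\operatorname{conv}K$.

At a valve, relaxation means that $s\in[0,1]$ in (1). Equivalently,
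$$s(p_1-p_2)=(1-s)(Z_1+Z_2)q,$$
which describes a throttle with adjustable nonnegative resistance.

The initial data $w_e^0$ are Lipschitz on each pipe and need not satisfy the node conditions. We write $a_e^0=w^0_{\bar e}(\ell_e)$. For the lower bounds and counterexamples only, we assume that
$$a_1^0\ne a_2^0\quad\text{at some valve.}\tag{2}$$
This holds if, at $t=0$, gas flows through an open valve or a closed valve holds a pressure difference.

## 3. The optimal control problem, its time discretization, and a viscous problem

Let $D_0=\partial_t$ and $D_h\varphi=(\varphi-\varphi(\cdot-h))/h$ for $h>0$.

**System 1.** Gas network model with step $h\ge0$; $x\in(0,\ell_e)$, $t\in(0,T]$
$$\begin{aligned}
D_hw_e+\partial_xw_e&=F_e\big(\mathbf w_e(x,t),\mathbf w_e(x,t-h)\big),\\
w_e(0,t)&=\big(S(t)a(t)+b(t)\big)_e,\\
w_e(x,t)&=w_e^0(x)\qquad\text{for }t\le0 .
\end{aligned}$$

A *$\tau$-step function* is a function of $t$ that is constant on each interval $((n-1)\tau,n\tau]$. We always assume that $T/\tau$ and, if $h>0$, also $T/h$ and $\tau/h$ are integers. For $h=0$, System 1 is the original model. For $h>0$ and $h$-step controls, it is the semi-implicit scheme of Leugering et al. (2017), written for the piecewise constant interpolant.

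The cost of a relaxed control is
$$J_h(\kappa)=\sum_e\int_0^T\!\!\int_0^{\ell_e}I_e(x,t,\mathbf w_e)\,dx\,dt+\omega\int_0^T\sum_j\beta_j\,dt,\qquad \omega\in[0,1].$$
The $I_e$ are measurable. On bounded sets of $\mathbf w$, they are bounded and Lipschitz in $\mathbf w$, uniformly in $(x,t)$. This includes quadratic tracking of bounded targets. We consider the following infima.

| Value | Cost | Taken over |
|---|---|---|
| $V$ | $J_0$ | all controls |
| $V^{\rm rel}$ | $J_0$ | all relaxed controls |
| $V_h(\tau)$, $h\ge0$ | $J_h$ | $\tau$-step controls |
| $V_h^{\rm rel}$, $h>0$ | $J_h$ | relaxed $h$-step controls |

The values $V$ and $V_h(h)$ correspond to Problems (2) and (5) of Leugering et al. (2017), with the discrete sums weighted by the time step.

We call a cost *normalized* if each $I_e$ is $1$-Lipschitz in $\mathbf w$. Taking suprema over all normalized costs, we define
$$\operatorname{Gap}(h,\tau)=\sup\big(V_h(\tau)-V_h^{\rm rel}\big),\qquad \operatorname{Err}(h,\tau)=\sup\big|V_h(\tau)-V_0(\tau)\big|,\qquad \rho=\frac{\tau}{\sqrt h}.$$

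The limit problem has an additional variable $y\in\mathbb T=\mathbb R/\mathbb Z$ and a viscosity $\mu>0$. Its controls are the measurable maps $\kappa:(0,T)\times\mathbb T\to\operatorname{conv}K$. We write $W_e^*(x,t,y)=W_{\bar e}(\ell_e-x,t,y)$ and $A_e=W_e^*(0,\cdot,\cdot)$.

**System 2.** Viscous model; $x\in(0,\ell_e)$, $t\in(0,T]$, $y\in\mathbb T$
$$\begin{aligned}
\partial_tW_e+\partial_xW_e-\frac\mu2\,\partial_y^2W_e&=\int_{\mathbb T}F_e\big(W_e(x,t,y),W_e^*(x,t,y')\big)\,dy',\\
W_e(0,t,y)&=\big(S(t,y)A(t,y)+b(t,y)\big)_e,\\
W_e(x,t,y)&=w_e^0(x)\qquad\text{for }t\le0 .
\end{aligned}$$

The associated cost is
$$\mathcal J_\mu(\kappa)=\sum_e\int_0^T\!\!\int_0^{\ell_e}\!\!\int_{\mathbb T^2}I_e\big(x,t,W_e(x,t,y),W_e^*(x,t,y')\big)\,dy\,dy'\,dx\,dt+\omega\int_0^T\!\!\int_{\mathbb T}\sum_j\beta_j\,dy\,dt,$$
and we set
$$V^{\rm visc}=\inf_{\mu>0}\ \inf_\kappa\ \mathcal J_\mu(\kappa).$$
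Controls that do not depend on $y$ reproduce System 1 with $h=0$. Hence, $V^{\rm visc}\le V^{\rm rel}\le V$.

In the sequel, $C$ and $c$ denote positive constants that do not depend on $h$, $\tau$, $\mu$, or the control. Pointwise statements are understood for almost every $t$.

## 4. Wellposedness and basic estimates

### 4.1. A fixed point formulation

For $h>0$, let $X_x/h$ be a Poisson variable with mean $x/h$ and weights $\varpi_n=\mathbb P(X_x=nh)$. For $h=0$, let $X_x=x$. In both cases, $X_x$ has mean $x$ and variance $xh$, and
$$P_x\varphi(t):=\mathbb E\,\varphi(t-X_x)$$
is the semigroup $\exp(-xD_h)$.

An *input* is a pair of bounded measurable families $g_e(t)$, $f_e(x,t)$, defined for $t\le T$, with $g_e=w_e^0(0)$ and $f_e=\partial_xw_e^0$ for $t\le0$. Its *state* is
$$w_e(x,\cdot)=P_xg_e+\int_0^xP_{x-\xi}f_e(\xi,\cdot)\,d\xi .\tag{3}$$
This is the solution of $D_hw_e+\partial_xw_e=f_e$ with $w_e(0,\cdot)=g_e$ that equals $w_e^0$ for $t\le0$. We often omit the time argument. For $x\le x'$, we have
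$$w_e(x')=P_{x'-x}w_e(x)+\int_x^{x'}P_{x'-\xi}f_e(\xi)\,d\xi .\tag{4}$$

Given a relaxed control, let $\Phi(g,f)$ be the input whose values for $t>0$ are the right-hand sides of System 1, evaluated at the state (3). The solutions of System 1 are the states of the fixed points of $\Phi$. For $h=0$, this is the usual solution along characteristics. For an $h$-step control, $\Phi$ preserves $h$-step inputs. We call $(g,f)-\Phi(g,f)$ the *residual* of an input.

System 2 is understood in the same way, with $P_x$ replaced by
$$\Pi_x\varphi(t,y)=\mathbb E\,\varphi\big(t-x,\ y-\sqrt{\mu x}\,\zeta\big),$$
where $\zeta$ is a standard normal variable.

### 4.2. Stability

For $r\in\{1,\infty\}$, let $|\cdot|_r$ be the norm of $L^r(0,T)$, and let
$$\|(g,f)\|_r=\max_e|g_e|_r+\max_e\int_0^{\ell_e}|f_e(\xi)|_r\,d\xi .$$
We show that $\Phi$ is a contraction in an equivalent norm. For this argument, we give $|\cdot|_r$ the weight $e^{-\lambda t}$.

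For $h>0$, we have $\mathbb Ee^{-\lambda X_x}=\exp(-x(1-e^{-\lambda h})/h)$. Therefore, $|P_x\varphi|_r\le e^{-\lambda x/2}|\varphi|_r$ whenever $0\le\lambda h\le1$ and $\varphi$ vanishes for $t\le0$. Consider two inputs. Let $\alpha_g,\alpha_f$ be the two terms in the norm of their difference, and let $z$ be the difference of their states. By (3),
$$|z_e(x)|_r\le\alpha_g+\alpha_f,\qquad |z_e(\ell_e)|_r\le e^{-\lambda\ell_{\min}/2}\alpha_g+\alpha_f,\qquad \int_0^{\ell_e}|z_e(x)|_r\,dx\le\frac2\lambda(\alpha_g+\alpha_f).$$
Let $M\ge1$ bound all sums $\sum_{e'}\max_K|S_{ee'}|$, and let $\Lambda$ be a Lipschitz constant of the $F_e$ in each of their four arguments. The images of the two inputs under $\Phi$ satisfy
$$\alpha_g'\le M\big(e^{-\lambda\ell_{\min}/2}\alpha_g+\alpha_f\big),\qquad \alpha_f'\le\frac{8\Lambda}{\lambda}(\alpha_g+\alpha_f).$$
For large $\lambda$, this gives $\alpha_g'+4M\alpha_f'\le\frac12(\alpha_g+4M\alpha_f)$.

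Let $h_0=\min\{1,1/\lambda\}$. We apply Banach's theorem with $r=\infty$ on the complete set of inputs with $|f_e|\le\sup|F_e|$ for $t>0$, and obtain a unique fixed point. In either contraction norm, the distance of any input from the fixed point is at most twice the norm of its residual. Applied to the time-independent input, whose state is $w^0$, this bounds the solution uniformly.

The same proof works for System 2 with the norms of $L^r((0,T)\times\mathbb T)$. Indeed, $\Pi_x$ obeys the same weighted bound, and the averaged source is Lipschitz in both norms. Removing the weight, we obtain the following result.

**Theorem 1** *For $0\le h\le h_0$ and every relaxed control, System 1 has a unique bounded solution $w$, and $|w|\le C$. Every input $(\hat g,\hat f)$ with state $\hat w$ satisfies*
$$\max_e\sup_{x\in[0,\ell_e]}|\hat w_e(x)-w_e(x)|_r\le C\,\big\|(\hat g,\hat f)-\Phi(\hat g,\hat f)\big\|_r,\qquad r\in\{1,\infty\}.\tag{5}$$
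*The same holds for System 2, uniformly in $\mu$.*

From now on, $h\le h_0$. Inserting the fixed point of a second control $\kappa'$ into (5) gives, for both systems,
$$\max_e\sup_x|w_e'(x)-w_e(x)|_r\le C|\kappa'-\kappa|_r .\tag{6}$$

**Remark 1** *The constant in (5) depends only on $T$, $\ell_{\min}$, $M$, and $\Lambda$. Suppose that $w^0$ is close in $W^{1,\infty}$ to a gas at rest with constant pressure above $\underline p$. Suppose also that the admissible boundary values are close to those of this rest state and that the compression ratios are close to one. Then the time-independent input has a small residual for every control. By (5), the cut-off is never active. These conditions are compatible with (2).*

### 4.3. Smoothing by the scheme

Let $h>0$. The Poisson weights are unimodal, and $\max_n\varpi_n\le C\sqrt{h/x}$ by Stirling's formula. Hence, $\sum_n|\varpi_n-\varpi_{n-1}|\le C\sqrt{h/x}$, and
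$$|P_x\varphi(t)-P_x\varphi(t-h)|\le C\sqrt{h/x}\,\sup|\varphi| .\tag{7}$$
Since $(x-\xi)^{-1/2}$ is integrable, the state of any uniformly bounded input satisfies
$$|w_e(x,t)-w_e(x,t-h)|\le C\sqrt{h/x}.\tag{8}$$
For the solution belonging to a relaxed $h$-step control, it follows that
$$|w_e(x,t)-w_e(x,t')|\le C\frac{|t-t'|+h}{\sqrt{xh}},\qquad |w_e(x+\eta,t+\eta)-w_e(x,t)|\le C\frac{\sqrt\eta+\sqrt h}{\sqrt x}\quad(\eta\ge0).\tag{9}$$
The first estimate is (8), summed over time steps. The second follows from the first, because (4) gives $w_e(x+\eta,t+\eta)=\mathbb E\,w_e(x,t+\eta-X_\eta)+O(\eta)$, and $\mathbb E|X_\eta-\eta|\le\sqrt{\eta h}$.

### 4.4. The wave emitted by a valve

Let $h\ge0$. Consider a valve with outgoing edges $1,2$ and opening $s(t)\in[0,1]$, extended by $s=0$ for $t\le0$. By (1),
$$w_2(0,t)=a_2(t)+s(t)\Delta(t)\quad(t>0),\qquad \Delta=\frac{2Z_2(a_1-a_2)}{Z_1+Z_2}.\tag{10}$$

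We first show that the opening can be recovered from the state. Let $w$ and $w^d$ be solutions for the same $h$ and two relaxed controls, with openings $s$ and $s^d$. Put $z=w-w^d$ and $D=\sum_e\|z_e\|_{L^1((0,\ell_e)\times(0,T))}$. The two sources differ by at most $CD$ in $L^1$, so (4) gives
$$|z_e(x')-P_{x'-x}z_e(x)|_1\le CD .$$
Taking $x'=\ell_e$ and averaging over $x$ yields $|a-a^d|_1\le CD$. Taking $x=0$ and integrating over $x'$ yields $\int_0^{\ell_2}|P_{x'}z_2(0)|_1\,dx'\le CD$. By (10), we have $z_2(0)=(s-s^d)\Delta^d+(a_2-a_2^d)+s(\Delta-\Delta^d)$. Therefore,
$$\int_0^{\ell_2}\big|P_x[(s-s^d)\Delta^d]\big|_1\,dx\le CD .\tag{11}$$

Now assume (2) at this valve, so that the initial value $\Delta^0$ is nonzero, and put $v=(w_2-a_2^0)/\Delta^0$. Let $0<8\delta<\min\{1,T,\ell_{\min}\}$. Chebyshev's inequality gives $\mathbb P(X_{8\delta}<4\delta)\le h/(2\delta)$. Applying (4) on the last piece of length $8\delta$ of each incoming edge, we find
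$$a_e(t)=a_e^0+O(\delta+h/\delta)\qquad\text{for }t\le4\delta .$$
Thus, $v(0,t)=s(t)+O(\delta+h/\delta)$ on $(0,4\delta]$. For $x\le\delta$, we also have $v(x)=P_xv(0)+O(\delta)$ and $\mathbb P(X_x\ge2\delta)\le h/\delta$.

Consequently, for every $\varepsilon>0$ there is a $\delta$ such that, for all sufficiently small $h\ge0$ and all relaxed controls,
$$|\Delta/\Delta^0-1|\le\varepsilon\ \text{ on }(0,4\delta],\qquad |v(x,t)-P_xs(t)|\le\varepsilon\ \text{ on }Q:=(0,\delta)\times(2\delta,4\delta).\tag{12}$$

## 5. Integrality gap and discretization error

### 5.1. Rounding

We use a theorem of Bárány and Grinberg (1981). If $C_1,C_2,\dots$ are subsets of the unit ball of a norm on $\mathbb R^d$ with $0\in\operatorname{conv}C_i$, then one can choose a vector from each $C_i$ such that all partial sums have norm at most $2d$.

Let $h>0$, and let $\kappa$ be a relaxed $h$-step control with fixed point $(g,f)$ and solution $w$. At each node $j$, we apply the theorem to the sets $K_j-\bar\kappa_{j,i}$, where $\bar\kappa_{j,i}$ is the mean of $\kappa_j$ over the $i$th interval of length $\tau$. This gives a $\tau$-step control $\tilde\kappa$ with
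$$\Big|\int_0^t(\tilde\kappa-\kappa)\,dt'\Big|\le C\tau\qquad(0\le t\le T)\tag{13}$$
in every component. At a valve, the sum-up rounding of Sager et al. (2012) achieves the same.

Let $\Theta$ be the $h$-step function that agrees with the integral in (13) at the grid points and vanishes for $t\le0$. Let $\Theta^S$ and $\Theta^b$ be its blocks. The defect $\psi=(\tilde S-S)a+\tilde b-b$, extended by zero to $t\le0$, satisfies
$$\psi=D_h(\Theta^Sa+\Theta^b)-\Theta^S(\cdot-h)\,D_ha .$$
The incoming waves have crossed a whole pipe, so $|D_ha|\le C/\sqrt h$ by (8). Together with (7) and (13), this gives $|P_x\psi|\le C\rho/\sqrt x$.

The input $(g+\psi,f)$ has the state $w_e(x)+P_x\psi_e$. We estimate its residual for the control $\tilde\kappa$. Since $g+\psi=\tilde Sa+\tilde b$, the boundary part is $-\tilde S\,(P_{\ell_e}\psi_{\bar e})_e=O(\rho)$. The source part is at most $C\rho\,(x^{-1/2}+(\ell_e-x)^{-1/2})$, which is integrable in $x$. By (5) with $r=\infty$, the solution $\tilde w$ for $\tilde\kappa$ satisfies
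$$|\tilde w_e(x,t)-w_e(x,t)|\le C\rho/\sqrt x .\tag{14}$$
The constant depends on $T$ and on bounds for the data of the individual pipes and nodes, but not on their number.

By (13), the control costs differ by at most $C\tau\le C\rho$. Integrating (14), we obtain $\operatorname{Gap}\le C\rho$.

### 5.2. An upper bound for the error

Let $\kappa$ be a $\tau$-step control, with fixed point $(g,f)$ and solution $w$ for $h=0$. For $\eta>0$, the shifted pair $(g,f)(\cdot-\eta)$ is an input with state $w(\cdot-\eta)$. Its residual is bounded for $t\le\eta$ and is $O(|\kappa(t-\eta)-\kappa(t)|)$ for $t>\eta$. Hence, (5) gives
$$|\varphi-\varphi(\cdot-\eta)|_1\le C\eta/\tau$$
for $\varphi=w_e(x)$, uniformly in $x$. The same bound follows for $\varphi=g_e$ and $\varphi=f_e(x)$.

Now let $h>0$. For these functions $\varphi$, we get
$$|P_\xi\varphi-\varphi(\cdot-\xi)|_1\le C\,\mathbb E|X_\xi-\xi|/\tau\le C/\rho .$$
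By (3), the state of $(g,f)$ for the step $h$ differs from $w$ by at most $C/\rho$ in $|\cdot|_1$, uniformly in $x$. The delay in the friction term contributes at most $Ch/\tau$. The residual of $(g,f)$ for the step $h$ is thus $O(1/\rho)$. By (5), the discrete and the exact solution differ by $O(1/\rho)$ in $L^1$, and $\operatorname{Err}\le C/\rho$.

### 5.3. A lower bound for the error

In this subsection and the next, we assume (2) and take $\tau$, and hence $h$, sufficiently small. In the controls that we construct, all nodes other than the distinguished valve keep a constant setting.

We use (12) with $\varepsilon=1/16$. Let $\omega=0$,
$$I_2=-|\Delta^0|\,\mathbf 1_Q\,\big(\operatorname{dist}(v,\{0,1\})-\varepsilon\big)_+,\tag{15}$$
and $I_e=0$ for $e\ne2$. This cost is normalized and does not depend on $h$ or $\tau$. For $h=0$ and binary $s$, we have $P_xs\in\{0,1\}$, so that $V=V_0(\tau)=0$.

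For $h>0$, let $\tau'$ be the least multiple of $\tau$ with $\tau'\ge4\sqrt{\delta h}$. We may assume $\tau'\le\delta/2$. Let $s$ alternate between $0$ and $1$ on consecutive intervals of length $\tau'$, and fix $x\in(\delta/2,\delta)$. Chebyshev's inequality gives $\mathbb P(|X_x-x|\ge\tau'/2)\le1/4$. When $t-x$ runs through the midpoints of these intervals, $P_xs(t)$ is therefore alternately at most $1/4$ and at least $3/4$.

There are at least $\delta/\tau'$ such transitions in $(2\delta,4\delta)$. By (7), the $h$-step function $P_xs$ has jumps of size $O(\sqrt h)$. It thus spends a time of at least $c\sqrt h$ in $[1/4,3/4]$ during each transition. At those times, $I_2\le-|\Delta^0|/8$ by (12). Since $\tau'\le\tau+4\sqrt h$, we obtain
$$V_h(\tau)\le-c\sqrt h/\tau'\le-c\min\{1,1/\rho\}.\tag{16}$$

### 5.4. A lower bound for the gap

We use (12) with $\varepsilon=1/2$. For $x\in(\delta/2,\delta)$, let $N=\lfloor\sqrt{x/h}\rfloor$. By Stirling's formula, there is an absolute constant $c_1\in(0,1)$ such that, for small $h$,
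$$\varpi_n\ge c_1/N\qquad\text{if }|n-x/h|\le2N .$$
Let $w^d$ be the discrete solution for the constant opening $\theta=\frac{c_1}{6}\min\{1,\rho\}$. We take $I_e=|w_e-w_e^d|$ and $\omega=0$. Then $V_h^{\rm rel}=0$, and the cost of any control is the number $D$ in (11).

Consider an arbitrary $\tau$-step control, with binary opening $s$. Put $B=\mathbf 1_{t>0}\,\Delta^d/\Delta^0$, so that $B\in[\frac12,\frac32]$ on $(0,4\delta]$, and let
$$Y=P_x(sB),\qquad Y^d=\theta P_xB,\qquad L=\int_0^{2\delta}s\,dt .$$
We bound $|Y-Y^d|_1$ from below in two ways.

First, $\int_0^{2\delta}Y\,dt\le3L/2$, while $Y^d\ge\theta/4$ on $(3\delta/2,2\delta)$ for small $h$. Hence,
$$|Y-Y^d|_1\ge\theta\delta/8-3L/2 .\tag{17}$$

Second, let $\Omega\subset(0,4\delta)$ be the set of times $t=t'+nh$ with $t'\in(0,2\delta)$, $s(t')=1$, and $|n-x/h|\le N$. For at least $\min\{\tau/h,N\}$ integers $i$ with $|i|\le N$, the point $t'+ih$ lies in the same interval of the $\tau$-grid as $t'$. Since $N\le h^{-1/2}$, we have on $\Omega$
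$$Y\ge\frac{c_1}{2N}\min\{\tau/h,N\}\ge3\theta\ge2Y^d .$$
It follows that
$$|Y-Y^d|_1\ge\frac12\int_\Omega Y\,dt\ge\frac12\sum_{|n-x/h|\le N}\varpi_n\,\frac L2\ge\frac{c_1L}{4}.\tag{18}$$

Using (17) if $L\le\theta\delta/24$ and (18) otherwise, we get $|Y-Y^d|_1\ge c\theta$. Integration over $x\in(\delta/2,\delta)$ and (11) give $D\ge c\theta$.

Finally, Gap and Err are bounded because all states are. We have proved the following theorem.

**Theorem 2** *Under the assumptions of Sections 2 and 3, for $0<h\le h_0$,*
$$\operatorname{Gap}(h,\tau)\le C\min\Big\{1,\frac{\tau}{\sqrt h}\Big\},\qquad \operatorname{Err}(h,\tau)\le C\min\Big\{1,\frac{\sqrt h}{\tau}\Big\}.$$
*Every rounding of a relaxed $h$-step control that satisfies (13) obeys the pointwise estimate (14). If (2) holds, there are $c,\tau_0>0$ such that, for $0<h\le\tau\le\tau_0$,*
$$\operatorname{Gap}(h,\tau)\ge c\min\Big\{1,\frac{\tau}{\sqrt h}\Big\},\qquad \operatorname{Err}(h,\tau)\ge c\min\Big\{1,\frac{\sqrt h}{\tau}\Big\}.$$

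Every control is an $L^1$-limit of $\tau$-step controls: on each interval, take a point of $K$ nearest to the mean value. By (6), $V_0(\tau)\to V$ as $\tau\to0$. Since the states are bounded, the upper bounds of Theorem 2 hold for each fixed cost, with a constant depending on that cost. Together with (15) and (16), this gives a convergence criterion.

**Corollary 1** *Consider a sequence of steps with $0<h\le\tau\to0$. If $h/\tau^2\to0$, then $V_h(\tau)\to V$ for every cost. Under (2), this condition is also necessary for convergence for every cost.*

## 6. Convergence of the optimal values

The choice $\tau=h$ violates the condition of Corollary 1. By Theorem 2, it gives the same limit as $V_h^{\rm rel}$, which we now determine.

All solutions of Systems 1 and 2 take values in a fixed compact ball $\mathcal B$. A change of the $I_e$ in $L^1((0,\ell_e)\times(0,T);C(\mathcal B))$ changes every optimal value by at most the sum of the norms of these changes. In Sections 6.1 and 6.2, we may thus assume that the $I_e$ are bounded and Lipschitz on $\mathbb R^4$.

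### 6.1. From the viscous problem to the discrete problem

We prove that $\limsup_{h\to0}V_h^{\rm rel}\le\mathcal J_\mu(\kappa)$ for all $\mu$ and $\kappa$. By mollification and (6), we may take $\kappa$ to be Lipschitz.

Let $W$ be the solution of System 2, and let $G_e=W_e(0,\cdot,\cdot)$. Put
$$\Psi_e(x,t,y,y')=F_e\big(W_e(x,t,y),W_e^*(x,t,y')\big)\quad(t>0),\qquad \Psi_e=\partial_xw_e^0\quad(t\le0).$$
System 2 commutes with translations in $y$. By (6) with $r=\infty$, the functions $G$, $W$, and $\Psi$ are uniformly Lipschitz in the periodic variables.

For each $\eta>0$, the set of $k\in\mathbb R$ with $\operatorname{dist}(k\ell_e,\mathbb Z)<\eta$ for all $e$ has bounded gaps. This is the classical almost periodicity of $k\mapsto(\exp(2\pi ik\ell_e))_e$. We can therefore choose $k=k(h)$ such that
$$k^2h\to\mu,\qquad \operatorname{dist}(k\ell_e,\mathbb Z)\to0\quad\text{for all }e .\tag{19}$$
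We use the relaxed control $\kappa_h(t)=\kappa(t,kt)$. As candidates for its solution and its input, we take
$$U_e(x,t)=W_e(x,t,k(t-x)),\qquad \hat g_e(t)=G_e(t,kt),\qquad \hat f_e(x,t)=\Psi_e\big(x,t,k(t-x),k(t+x-\ell_e)\big).$$
Thus, $\hat f_e=F_e(U_e,U_e^*)$ for $t>0$. We claim that the state $\hat w$ of $(\hat g,\hat f)$ satisfies
$$|\hat w_e(x)-U_e(x)|_1\to0\qquad\text{for every }x\in[0,\ell_e].\tag{20}$$

By (19) and the central limit theorem, $k(X_x-x)$ converges in law to $\sqrt{\mu x}\,\zeta$. Moreover, $X_x\to x$ in probability, and translations are continuous in $L^1$. For bounded $\alpha$ and $m\in\mathbb Z$, it follows that
$$P_x\big[\alpha\,e^{2\pi imk\,\cdot}\big](t)=\alpha(t-x)\,e^{-2\pi^2m^2\mu x}\,e^{2\pi imk(t-x)}+o(1)\quad\text{in }L^1(0,T).\tag{21}$$
The main term is $\Pi_x[\alpha e^{2\pi imy}]$, evaluated at $y=k(t-x)$.

Through (3) and its analogue for System 2, both $\hat w$ and $U$ depend linearly on $(G,\Psi)$, with bounds in the supremum norm that are uniform in $h$. By Fejér's theorem, $G$ and $\Psi$ are uniform limits of trigonometric polynomials in $y,y'$ with bounded measurable coefficients. It suffices to check (20) for monomials.

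For $G$, this is (21). A monomial $\alpha(\xi,t)e^{2\pi i(my+m'y')}$ in $\Psi_e$ contributes to $\hat w_e(x,t)$ the term
$$e^{2\pi imk(t-x)}\int_0^x\alpha(\xi,t-x+\xi)\,e^{-2\pi^2(m+m')^2\mu(x-\xi)}\,e^{2\pi im'k(t-x+2\xi-\ell_e)}\,d\xi+o(1).$$
If $m'\ne0$, this tends to zero in $L^1(0,T)$ by the Riemann–Lebesgue lemma and dominated convergence. Such a monomial has mean zero in $y'$, so it contributes nothing to $U_e$. If $m'=0$, the main term is exactly its contribution to $U_e$. This proves (20).

We next estimate the residual of $(\hat g,\hat f)$ for the control $\kappa_h$. For $t>0$, we have $\hat g(t)=S(t,kt)A(t,kt)+b(t,kt)$, while $U_{\bar e}(\ell_e,t)=A_e(t,kt-k\ell_e)$. The boundary part therefore tends to zero by (19) and (20). The source part tends to zero by (20) and (8). By (5), the solution for $\kappa_h$ differs from $U$ by $o(1)$ in $L^1$.

The function $I_e(x,t,W_e(x,t,y),W_e^*(x,t,y'))$ is also uniformly Lipschitz in $(y,y')$. We approximate it by trigonometric polynomials and apply the Riemann–Lebesgue lemma in $(x,t)$. The integral of $I_e(x,t,U_e,U_e^*)$ then converges to the corresponding term of $\mathcal J_\mu(\kappa)$. The same argument applies to the control cost, and so $J_h(\kappa_h)\to\mathcal J_\mu(\kappa)$.

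Finally, replacing $\kappa_h$ by its means over the time steps changes it by $O(kh)=o(1)$. By (6),
$$\limsup_{h\to0}V_h^{\rm rel}\le V^{\rm visc}.\tag{22}$$

### 6.2. From the discrete problem to the viscous problem

Let $\kappa$ be an arbitrary relaxed $h$-step control. We extend it by its last value and solve System 1 up to time $2T$, which is possible because $h_0$ does not depend on $T$. Let $(g,f)$ be the fixed point, extended by zero for $t>2T$, and let $w$ be the solution. All terms $o(1)$ below are uniform in $\kappa$.

We first show that the relative phase of the two waves in a pipe is immaterial. Let $H$ be bounded and Lipschitz on $\mathbb R^4$, and let $\sigma,\sigma'$ be fixed continuous functions on $[0,\ell_e]$. For $0\le\xi_1\le\xi_2\le\ell_e$ and $t_0\le T-\xi_2$, put
$$\mathcal H(\sigma,\sigma')=\int_{\xi_1}^{\xi_2}H\Big(\xi,\ t_0+\xi,\ w_e\big(\xi,t_0+\xi+\sqrt h\,\sigma(\xi)\big),\ w_e^*\big(\xi,t_0+\xi+\sqrt h\,\sigma'(\xi)\big)\Big)\,d\xi .$$
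We claim that, uniformly in $t_0,\xi_1,\xi_2$,
$$\mathcal H(\sigma,\sigma')=\mathcal H(\sigma,\sigma)+o(1).\tag{23}$$

To see this, discard the points within distance $\eta_0$ of the ends of the pipe, and divide the rest into $O(1/\eta)$ intervals of length at most $\eta$. On such an interval, with left endpoint $\xi_0$, the estimates (9) for $e$ and $\bar e$ give
$$\begin{aligned}
w_e\big(\xi,t_0+\xi+\sqrt h\,\sigma(\xi)\big)&=w_e\big(\xi_0,t_0+\xi_0+\sqrt h\,\sigma(\xi_0)\big)+O(\vartheta),\\
w_e^*\big(\xi,t_0+\xi+\sqrt h\,\sigma'(\xi)\big)&=w_e^*\big(\xi_0,t_0+2\xi-\xi_0+\sqrt h\,\sigma'(\xi_0)\big)+O(\vartheta).
\end{aligned}$$
The second line also holds with $\sigma$ in place of $\sigma'$. Here, $\vartheta=(\sqrt\eta+\sqrt h+\operatorname{osc}_\eta)/\sqrt{\eta_0}$, where $\operatorname{osc}_\eta$ is the largest oscillation of $\sigma$ or $\sigma'$ on an interval of length $\eta$.

Up to $O(\vartheta)$, the first three arguments of $H$ are thus constant on the interval. The two integrands in (23) become translates of one bounded function of $\xi$, by $\sqrt h\,\sigma'(\xi_0)/2$ and by $\sqrt h\,\sigma(\xi_0)/2$. The integrals of these translates differ by $O(\sqrt h)$. The total difference is $O(\eta_0+\vartheta+\sqrt h/\eta)$. Letting $h\to0$, then $\eta\to0$, and then $\eta_0\to0$ proves (23).

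We now construct a control for System 2. Fix $R\ge1$ and set $\mu=R^{-2}$. For $t\in(0,T]$ and $y\in[0,1)$, let
$$\hat\kappa(t,y)=\kappa(t+R\sqrt h\,y),\qquad U_e(x,t,y)=w_e(x,t+R\sqrt h\,y),$$
and extend both periodically in $y$. Let $\hat W$ be the state, in the sense of System 2, of the input given for $t>0$ by
$$\hat G_e=U_e(0,\cdot,\cdot),\qquad \hat\Gamma_e(x,t,y)=\int_0^1F_e\big(U_e(x,t,y),U_e^*(x,t,y')\big)\,dy' .$$
We claim that, for every $x\in(0,\ell_e]$,
$$\|\hat W_e(x)-U_e(x)\|_{L^1((0,T)\times\mathbb T)}\le C/R+o(1),\tag{24}$$
with $C$ independent of $R$.

With $t_0=t-x$ and a single normal variable $\zeta$, we have
$$\hat W_e(x,t,y)=\mathbb E\Big[\hat G_e\big(t_0,y-\sqrt{\mu x}\,\zeta\big)+\int_0^x\hat\Gamma_e\big(\xi,t_0+\xi,y-\sqrt{\mu(x-\xi)}\,\zeta\big)\,d\xi\Big].$$
The pairs $(y,\zeta)$ with $y-\sqrt{\mu x}\,\zeta\notin[0,1)$ have measure at most $\sqrt{\mu x}\le C/R$. For any other pair, all periodic arguments in this formula lie in $[0,1)$. Fix such a pair and put $\sigma(\xi)=Ry-\sqrt{(x-\xi)_+}\,\zeta$.

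The first term in the bracket equals $g_e(t_0+\sqrt h\,\sigma(0))$, except for $t_0$ in an interval of length $O(\sqrt h)$ around zero. In the second term, we apply (23) on the range $t_0+\xi>0$, with $H=F_e$ and $\sigma'=Ry'$, and integrate over $y'$. This replaces the integrand by $F_e(\mathbf w_e(\xi,t_0+\xi+\sqrt h\,\sigma(\xi)))$. By (8), restoring the delay in the friction term costs $O(\sqrt h)$. On the range $t_0+\xi\le0$, the integrand is $\partial_xw_e^0$. The two ranges match those in the definition of $f_e$, except on an interval of length $O(\sqrt h)$. The second term is therefore
$$\int_0^xf_e\big(\xi,t_0+\xi+\sqrt h\,\sigma(\xi)\big)\,d\xi+o(1).$$
By dominated convergence in $(y,\zeta)$, and up to an error $C/R+o(1)$ in $L^1$, the value $\hat W_e(x,t,y)$ equals
$$\mathbb E\,g_e\big(t'-x-\sqrt{hx}\,\zeta\big)+\int_0^x\mathbb E\,f_e\big(\xi,t'-(x-\xi)-\sqrt{h(x-\xi)}\,\zeta\big)\,d\xi,\qquad t'=t+R\sqrt h\,y .\tag{25}$$

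This is (3) at time $t'$, with Gaussian delays in place of Poisson delays. For an $h$-step function $\varphi$, we have
$$\mathbb E\,\varphi\big(t'-x-\sqrt{hx}\,\zeta\big)=\sum_{n\in\mathbb Z}\varpi_n'\,\varphi(t'-nh),$$
where $\varpi_n'$ is the probability that $x/h+\sqrt{x/h}\,\zeta$ lies in a certain unit interval containing $n$. For fixed $x>0$, the local limit theorem for the Poisson law gives $\sum_n|\varpi_n-\varpi_n'|\to0$, uniformly in $t'$. Since $g_e$ and $f_e(\xi,\cdot)$ are uniformly bounded $h$-step functions, (25) equals $w_e(x,t')+o(1)$. This proves (24).

By construction, $(\hat G,\hat\Gamma)$ consists of the right-hand sides of System 2 for the control $\hat\kappa$, evaluated at $U$. By (24), its residual is at most $C/R+o(1)$. By (5), the solution of System 2 for $\hat\kappa$ differs from $U$ by at most $C/R+o(1)$ in $L^1$.

It remains to evaluate the cost at $U$. We integrate along the lines $t=t_0+x$ and apply (23) with $H=I_e$, $\sigma=Ry$, and $\sigma'=Ry'$. This replaces $y'$ by $y$, with an error $o(1)$. Removing the remaining time shift $R\sqrt h\,y$ changes the state cost and the control cost by $O(R\sqrt h)$. Hence,
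$$V^{\rm visc}\le\mathcal J_\mu(\hat\kappa)\le J_h(\kappa)+C/R+o(1).$$
We take the infimum over $\kappa$, let $h\to0$, and then let $R\to\infty$. This gives
$$V^{\rm visc}\le\liminf_{h\to0}V_h^{\rm rel}.\tag{26}$$

### 6.3. Comparison with the original problem

We first consider tracking. Let $w^d$ solve System 1 with $h=0$ for a relaxed control. We call it *throttled* if, at some valve, $(p_1-p_2)q\ne0$ on a set of times of positive measure. By (1), this means that $s^d(1-s^d)\Delta^d\ne0$ on that set. Under (2), the constant opening $s^d=1/2$ gives such a trajectory, by (12).

Take $\omega=0$ and the running cost $\frac12(|p-p^d|^2+|q-q^d|^2)$ on every pipe. Then $V^{\rm rel}=V^{\rm visc}=0$. For every control with binary openings, however, (11) gives
$$CD\ge\int_0^T\min\{\ell_2,T-t\}\,\min\{s^d,1-s^d\}\,|\Delta^d|\,dt>0 .$$
The cost is at least $cD^2$ by the Cauchy–Schwarz inequality, so $V>0$. The values depend continuously on $\omega$ and on the target. The inequality $V^{\rm visc}<V$ thus persists under small changes of both.

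We finally show that the variable $y$ cannot be dispensed with. Assume (2), and use (12) with $\varepsilon=0.005$. Take $\omega=0$, $I_2=\chi\,|v-\frac12|$, and $I_e=0$ otherwise. Here, $\chi=\operatorname{sign}(x-\delta/2)$ on the set $\{0<x<\delta,\ 2\delta<t-x<3\delta\}\subset Q$, and $\chi=0$ elsewhere.

For $h=0$, the function $P_xs$ depends only on $t-x$, and so $V^{\rm rel}\ge-\varepsilon\delta^2$. For $h>0$, let $s$ consist of the means of $\frac12(1+\cos2\pi kt)$ over the time steps, with $k=(\delta h)^{-1/2}$. By (21),
$$P_xs(t)-\tfrac12=\tfrac12e^{-2\pi^2x/\delta}\cos2\pi k(t-x)+o(1)\quad\text{in }L^1(Q).$$
The mean of $\frac12|\cos|$ is $1/\pi$. With (26), we obtain
$$V^{\rm visc}\le-\frac{(1-e^{-\pi^2})^2}{2\pi^3}\,\delta^2+\varepsilon\delta^2<-0.011\,\delta^2<V^{\rm rel}.$$

Combining these examples with (22), (26), and Theorem 2, we arrive at the main result.

**Theorem 3** *Let the assumptions of Sections 2 and 3 hold.*

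(a) *If $h\to0$ and $\tau/\sqrt h\to0$, in particular if $\tau=h\to0$, then*
$$\lim V_h(\tau)=\lim V_h^{\rm rel}=V^{\rm visc}\le V^{\rm rel}\le V .$$

(b) *For quadratic tracking of any throttled trajectory, with $\omega=0$, we have $\lim_{h\to0}V_h(h)=V^{\rm rel}=0<V$. Throttled trajectories exist whenever (2) holds.*

(c) *If (2) holds, there is a cost for which $\lim_{h\to0}V_h(h)<V^{\rm rel}$.*

## 7. Conclusion

We have determined the limit of the optimal values produced by the semi-implicit Euler scheme for switched gas networks, with cut-off friction and without state constraints. If the controls may change at every time step, the limit is the value of a viscous problem without integer variables, which can lie strictly below the value of the original problem.

In this regime, no integer decisions need to be taken inside a domain decomposition. One can treat the relaxed problem and round once at each node, with a loss of $O(\sqrt h)$ per pipe in the discrete cost. The relaxed problem remains nonconvex, and we have not analyzed a decomposition method for it. To approximate the value of the problem with on/off valves for all costs, one should choose $h\ll\tau^2$. Under (2), the worst-case integrality gap is then of order one.

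Pointwise state constraints, the limit of the optimal values when $\tau$ is proportional to $\sqrt h$, and the effect of instantaneous control are not covered by our results.
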